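# Detection boundaries for arbitrary changes in the law of a time series under functional dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a change in a time series must be to be detectable when nothing is known about its type. Size is measured by Ornstein's $\bar d$-distance between the laws of adjacent stationary segments, which vanishes only if those laws coincide. The segments have fixed dimension, bounded means, and cumulative functional dependence at most $C_X\exp(-C_Fk^\gamma)$ from lag $k$ onwards. Their lengths are at least $4G$, where $G$ is known and at least a power of the sample size. No smoothness, Markov or mixing condition is imposed.

For real-valued series, the smallest uniformly detectable size is $\exp\{-(c+o(1))(\log G)^{\gamma/(1+\gamma)}\}$, and we identify $c$. For series with $a$ categories and $C_X$ not too small, there is a phase transition. The boundary is $\exp[-(2C_F+o(1))\{\log G/(2\log a)\}^\gamma]$ if $\gamma<1$, and the nearly parametric $G^{-1/2+o(1)}$ if $\gamma>1$. At $\gamma=1$ we prove a polynomial bound but do not find the exact exponent.

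A single moving sum procedure attains these boundaries without knowing the dependence parameters. It estimates the number of change points consistently and locates a change of size $d$ to within $O_P(d^{-2})$. It is not computationally efficient.

## 1 Introduction

Nonparametric data segmentation aims to find changes whose form is not specified in advance. Most methods nevertheless fix the features they monitor. These may be the marginal distribution (Matteson and James, 2014; Madrid Padilla et al., 2023; Cai et al., 2026), the second-order structure (Preuß et al., 2015), or moments up to a given order (Luo et al., 2026).

McGonigle and Cho (2023) go further. They model each segment as an unknown function of common i.i.d. inputs, restricted through the functional dependence measure of Wu (2005). Their procedure, NP-MOJO, monitors the law of $(X_t,X_{t+\ell})$ at lags chosen by the user. The model is much richer than the procedure, since a change may leave all these pairs untouched. This raises the question studied here: in that model, what does it cost to detect *every* change?

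Earlier work on whole process laws does not answer it. Ornstein and Weiss (1990) estimate stationary codings of i.i.d. sequences consistently in the $\bar d$-distance. Ryabko (2010) shows that equality of two such laws cannot be tested consistently. Khaleghi and Ryabko (2016) locate a known number of arbitrary changes with error $o(n)$. On finite alphabets, Csiszár and Talata (2010) obtain estimation rates under regularity conditions on conditional probabilities, and O'Connor et al. (2021) obtain error bounds for empirical block distributions under $\phi$-mixing.

The obstacle is that even a short-memory function of hidden inputs can create dependence that is visible only in very long blocks. To resolve a distance $d$, the general bound (Lemma 1) calls for blocks of length of order $1/d$. Estimating an unrestricted distribution on such blocks takes exponentially many observations in $1/d$.

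We show that far fewer observations suffice, and we determine how many on the logarithmic scale. Under the conditions in the abstract, changes of size $\exp\{-(1-\eta)\psi(G)\}$ can all be detected. For any fixed $\eta>0$, changes of size $\exp\{-(1+\eta)\psi(G)\}$ cannot all be detected. The function $\psi$ is as follows.

| Case | Values of $X_t$ | Decay | $\psi(G)$ |
|---|---|---|---|
| (R) | $\mathbb R^p$ | $\gamma>0$ | $\left\{\dfrac{(1+\gamma)C_F^{1/\gamma}}{(1+2\gamma)\,p}\log G\right\}^{\gamma/(1+\gamma)}$ |
| (C1) | $\{0,\dots,a-1\}$ | $\gamma<1$ | $2C_F\left(\dfrac{\log G}{2\log a}\right)^{\gamma}$ |
| (C2) | $\{0,\dots,a-1\}$ | $\gamma>1$ | $\frac12\log G$ |

The categorical lower bounds assume $C_X\ge 2ae^{C_F}$. In case (C2), searching over all changes in law has the same polynomial rate as searching for a change in one success probability. In the remaining case (C3), categorical data with $\gamma=1$, we show that changes of size $G^{-\kappa}$ are detectable for some $\kappa>0$.

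The upper bounds rest on two entropy bounds for local functions of independent inputs, neither of which depends on the input spaces. Rosset et al. (2018) give exact finite representations of such models, but their size bounds are exponential in the number of outputs. Our approximate descriptions have size polynomial in that number.

## 2 Model and measure of discrepancy

We use the model of McGonigle and Cho (2023). For $0=\theta_0<\theta_1<\dots<\theta_{q+1}=n$, we observe
$$X_t=g^{(j)}(\varepsilon_t,\varepsilon_{t-1},\dots)\in\mathbb R^p,\qquad \theta_j<t\le\theta_{j+1}.$$
The inputs $\varepsilon_t$ are i.i.d. in an arbitrary measurable space and are shared by the segments. Let $P_j$ be the law of the stationary process generated by $g^{(j)}$.

For a stationary process of this form, let $\delta_{s,i}$ be the $L^2$-norm of the change in $X_{ti}$ when $\varepsilon_{t-s}$ is replaced by an independent copy. Given $\lambda=(C_F,C_X,\gamma)\in(0,\infty)^3$, put $e_k=\exp(-C_Fk^\gamma)$ and consider the condition
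$$|\mathbb E X_{ti}|\le C_X,\qquad \sum_{s\ge k}\delta_{s,i}\le C_Xe_k\qquad(k\ge0,\ 1\le i\le p).\tag{1}$$
Write $\mathcal P(\lambda)$ for the class of laws having such a representation. For $p=1$ and $a\ge2$, write $\mathcal P_a(\lambda)$ for those with values in $\{0,\dots,a-1\}$. Telescoping conditional expectations and applying Jensen's inequality gives the standard bound
$$\|X_{ti}-\mathbb E(X_{ti}\mid\varepsilon_{t-k+1},\dots,\varepsilon_t)\|_2\le C_Xe_k.\tag{2}$$
In particular, $\|X_{ti}\|_2\le2C_X$.

Let $\rho(x,y)=\min(1,\|x-y\|_\infty)$. Let $W_N(P,Q)$ be the Wasserstein distance between the $N$-block distributions of $P$ and $Q$ for the metric $\rho_N(x,y)=N^{-1}\sum_{t\le N}\rho(x_t,y_t)$. Define
$$\bar d(P,Q)=\sup_NW_N(P,Q)=\lim_{N\to\infty} W_N(P,Q),\qquad d^{(j)}=\bar d(P_{j-1},P_j).$$
The limit exists by superadditivity. It equals the infimum of $\mathbb E\rho(X_0,Y_0)$ over stationary couplings (Gray et al., 1975). Thus $d^{(j)}$ is the least average alteration per observation that turns one regime into the other. It is positive whenever $P_{j-1}\ne P_j$.

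**Lemma 1.** For $P,Q\in\mathcal P(\lambda)$ and all $N\geq 1$,
$$W_N(P,Q)\le\bar d(P,Q)\le W_N(P,Q)+C_1/N,\qquad C_1=4pC_X\sum_{k\ge1}e_k.$$

**Example 1.** Let the $\varepsilon_t$ be fair signs and $X_t=(\varepsilon_t,\varepsilon_{t-1}\varepsilon_{t-2})$. Any two of these vectors are independent and uniform on $\{-1,1\}^2$. A change from this process to an i.i.d. uniform one therefore has zero NP-MOJO discrepancy at every lag, although its $\bar d$-size is positive.

## 3 Methodology

### 3.1 The procedure

The procedure depends only on $n$, $p$ and the bandwidth $G$. It combines a moving sum scan (Eichinger and Kirch, 2018) with test functions chosen from a finite net, in the manner of Yatracos (1985).

**Test functions.** Let $\nu=\lceil\log n\rceil$. Consider the classes $\mathcal P(\lambda)$ with $\lambda\in\{1/\nu,2/\nu,\dots,\nu\}^3$. If $p=1$, include also the corresponding $\mathcal P_a(\lambda)$ for $2\le a\le\nu$.

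For each integer $1\le H\le G$, choose from each class at most $e^H$ laws whose $\bar d$-covering radius for that class is within $1/n$ of the infimum. Let $\mathcal D_H$ be their union, so that $|\mathcal D_H|\le\nu^7e^H$.

For $N\le\sqrt G$ and $Q,Q'\in\mathcal D_H$, Kantorovich duality provides a function $f:\mathbb R^{pN}\to[0,1]$ that is 1-Lipschitz for $\rho_N$ and satisfies $Qf-Q'f=W_N(Q,Q')$. Let $\mathcal W_{N,H}$ contain one such $f$ for each ordered pair.

**Detector.** With independent uniform variables $U_{ti}$ on $[0,1)$, round the data to $\check X_{ti}=\lfloor nX_{ti}+U_{ti}\rfloor/n$. For a window $A$ of $G$ consecutive times, let $\bar f(A)$ be the average of $f$ over the $N$-blocks of $\check X$ contained in $A$. Put
$$S_N(A,A')=\max_H\max_{f\in\mathcal W_{N,H}}\{\bar f(A)-\bar f(A')-3\zeta_H\},\qquad \zeta_H=\omega_n\sqrt{H/G},$$
where $\omega_n=\exp\{(\log\log n)^2\}$. The detector is
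$$T(k)=\max_{N\le\sqrt G}S_N\big((k-G,k],(k,k+G]\big),\qquad G\le k\le n-G.$$

**Step 1.** Let $k_1$ be the first $k$ with $T(k)>0$, and $k_{j+1}$ the first such $k\ge k_j+2G$. Let $\widehat q$ be the number of points found.

**Step 2.** Put $s_j=G\lfloor k_j/G\rfloor$, $A_j=(s_j-2G,s_j-G]$ and $A_j'=(s_j+3G,s_j+4G]$. Estimate the size of the change by $\widehat d_j=\max_NS_N(A_j,A_j')$. Take the smallest $N$ with $S_N(A_j,A'_j)\ge\widehat d_j/2$, and a function $f$ attaining this $S_N$. Put $c=\{\bar f(A_j)+\bar f(A'_j)\}/2$.

**Step 3.** Let $\widehat\theta_j$ maximise
$$\sum_{t=s_j+1}^k\{f(\check X_{t-N+1},\dots,\check X_t)-c\}\qquad\text{over } s_j\le k\le s_j+2G.$$

Ties are broken by a fixed rule. If Step 2 cannot be carried out, set $\widehat\theta_j=k_j$ and $\widehat d_j=0$.

### 3.2 Theoretical properties

Throughout, $\lambda$, $p$ and $a$ are fixed. The number and locations of the changes, and the functions $g^{(j)}$, may depend on $n$.

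**Assumption 1.** Every $g^{(j)}$ satisfies (1). In cases (C1)–(C3), it takes values in $\{0,\dots,a-1\}$.

**Assumption 2.** $\min_{0\le j\le q}(\theta_{j+1}-\theta_j)\ge4G$, and $G\ge n^\alpha$ for some fixed $\alpha>0$.

Assumption 1 is the functional dependence condition of McGonigle and Cho (2023), with any $\gamma>0$ allowed and a bound on the means added. We do not use their mixing or continuity conditions.

**Theorem 1.** Let Assumptions 1 and 2 hold. In cases (R), (C1) and (C2), suppose that for some fixed $\eta\in(0,1)$,
$$\min_{1\le j\le q} d^{(j)}\ge\exp\{-(1-\eta)\psi(G)\}.$$
In case (C3), suppose that $\min_jd^{(j)}\ge G^{-\kappa}$, for a suitable constant $\kappa=\kappa(\lambda,a)>0$. Then, as $n\to\infty$:

(i) $\mathsf P(\widehat q=q)\to1$, including when $q=0$;

(ii) $\max_j|\widehat d_j/d^{(j)}-1|\to0$ in probability;

(iii) for a constant $C=C(\lambda,p)$ and all $x>0$,
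$$\max_{1\le j\le q}\mathsf P\big\{\widehat q=q,\ (d^{(j)})^2|\widehat\theta_j-\theta_j|\ge x\big\}\le C/x+o(1).$$

The order $d^{-2}$ in (iii) is the parametric one. It cannot be improved even for independent Bernoulli data with probabilities $1/2$ and $1/2+d$, since moving the change by $h$ gives Kullback–Leibler divergence $O(hd^2)$. The next result shows that the size condition is also sharp.

**Theorem 2.** Fix $\eta>0$ and one of the cases (R), (C1), (C2). In the categorical cases, assume $C_X\ge2ae^{C_F}$. For all large $G$, there are a function $g^{(0)}$ and a finite family of functions $g^{(1)}$, defined on common inputs, with the following properties.

(i) All of them satisfy Assumption 1, and each $g^{(1)}$ gives $d^{(1)}\ge\exp\{-(1+\eta)\psi(G)\}$.

(ii) For $n\ge8G$, consider testing "$g^{(0)}$ throughout" against "a change to some $g^{(1)}$ at $n-4G$". For every test, the type I error plus the maximal type II error is at least $1-o(1)$ as $G\to\infty$, uniformly in $n$.

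Knowing the pre-change law, the dependence parameters and the only possible change location therefore does not improve $\psi$.

### 3.3 Metric entropy of the model

Let $\mathcal N(\epsilon)$ be the least number of $\bar d$-balls of radius $\epsilon$, centred in the relevant class, that cover it. Write $L=\log(1/\epsilon)$.

**Theorem 3.** As $\epsilon\to0$,
$$\log\log\mathcal N(\epsilon)\le\begin{cases}(1+o(1))\,\dfrac{1+2\gamma}{1+\gamma}\,p\,C_F^{-1/\gamma}L^{1+1/\gamma}&\text{in case (R)},\\[2ex] (1+o(1))\,2\log a\,\{L/(2C_F)\}^{1/\gamma}&\text{in case (C1)},\\[1ex] O\big(L^{(1+\gamma)/(2\gamma)}\big)&\text{in cases (C2) and (C3)}.\end{cases}$$
Each bound is uniform over compact sets of $\lambda$ within its case.

**Remark 1.** The constant in case (R) has a simple interpretation. At precision $\epsilon$, an observation can depend on $m\approx(L/C_F)^{1/\gamma}$ inputs. These inputs can determine the previous $m$ observations at full precision, which accounts for $pmL$. They can also determine part of the *next* $m$ observations, at decreasing amplitude, which accounts for $pmL\gamma/(1+\gamma)$.

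**Remark 2.** Testing often needs only about the square root of the sample size required for estimation (Paninski, 2008). Theorems 2 and 3 show that there is no such saving relative to the entropy in cases (R) and (C1). Our construction reveals entries of an unknown table only through sums of two entries, so meeting the same entry twice need not be informative.

## 4 Implementation and limitations

**Computation.** The sets $\mathcal D_H$ are exponentially large, and we give no efficient way to construct or search them. The procedure establishes what is statistically possible, and we report no numerical study.

**Scope.** The boundaries are worst-case over all changes of a given size, and they are sharp on the logarithmic scale. A particular change, such as one visible to NP-MOJO at a known lag, may be detectable below them. The exact exponent in case (C3) remains open.

## Appendix A: Proofs of main results

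Notation introduced within a proof is local to it.

### A.1 Proof of Lemma 1

The first inequality holds by definition. For the second, split $\{1,\dots,kN\}$ into $k$ blocks of length $N$. Recompute each block after replacing all inputs that precede it by independent copies, using separate copies for different blocks.

The new blocks are i.i.d. with the original $N$-block law. By (2), the $r$-th observation of a block moves by at most $2pC_Xe_r$ in expected $\rho$-distance. Do this for both $P$ and $Q$, and couple their independent blocks optimally. This gives $W_{kN}\le W_N+C_1/N$. Now let $k\to\infty$. ∎

### A.2 Proof of Theorem 1

We use Theorem 3, which is proved independently in Section A.4.

**Step 1: approximation.** Put
$$r_H=\max_j\min_{Q\in\mathcal D_H}\bar d(P_j,Q),\qquad \epsilon_n=\min_H(r_H+\zeta_H).$$
Clearly $\epsilon_n\ge G^{-1/2}$. We claim that $\epsilon_n=o(\min_jd^{(j)})$.

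Round $C_F$ and $\gamma$ down, and $C_X$ up, to the grid. This enlarges the class and, for large $n$, preserves the case. For $\epsilon\ge1/n$ we have $\log L=o(\nu)$, so the rounding multiplies the bounds of Theorem 3 by $1+o(1)$. Also, $\omega_n=G^{o(1)}$ by Assumption 2.

- In cases (R) and (C1), the leading term in Theorem 3 is a multiple of a power of $L$ with exponent above one, and it equals $\log G$ at $L=\psi(G)$. Take $\epsilon=\exp\{-(1-\eta/2)\psi(G)\}$ and $H=\lceil G^{1-\eta/3}\rceil$. Then $r_H\le\epsilon+1/n$. Moreover $\zeta_H=o(\epsilon)$, because $\psi(G)=o(\log G)$.
- In case (C2), radius $G^{-1/2}$ is achieved with $H=G^{o(1)}$, so $\epsilon_n\le G^{-1/2+o(1)}$.
- In case (C3), $\log\mathcal N(\epsilon)\le\epsilon^{-C}$ for some $C$. Take $\epsilon=G^{-1/(C+2)}$, $H=\lceil\epsilon^{-C}\rceil$ and $\kappa=1/(C+3)$.

This proves the claim.

**Step 2: uniform deviations.** By (2), we may choose $m=O\{(\log n)^{1/\gamma}\}$ so that $X_t^*=\mathbb E(X_t\mid\varepsilon_{t-m+1},\dots,\varepsilon_t)$ satisfies $\|X_{ti}-X^*_{ti}\|_2\le n^{-4}$. Round $X^*$ with the same $U_{ti}$. Since $\mathsf P(\check X_{ti}\ne\check X^*_{ti})\le n\mathbb E|X_{ti}-X^*_{ti}|$,
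$$\mathsf P(\check X_t=\check X^*_t\text{ for all }t\le n)\ge1-pn^{-2}.\tag{A.1}$$

Let $A$ lie in segment $j$, and compute $\bar f(A)$ from $\check X^*$. Its mean is within $1/n+pn^{-4}\le\zeta_H/2$ of $P_jf$. It is a function of at most $2G$ independent pairs $(\varepsilon_t,U_t)$. Changing one pair changes at most $m$ observations, and each observation moves $\bar f(A)$ by at most $1/(G-N+1)\le2/G$. McDiarmid's inequality therefore bounds the probability of a deviation $\zeta_H/2$ from the mean by
$$2\exp\{-\omega_n^2H/(16m^2)\}.$$

For each $H$ there are at most $n^2\nu^{14}e^{2H}$ choices of $(A,N,f)$, and $\omega_n$ dominates every power of $\log n$. Hence the following event $\mathcal E$ has probability tending to one: $\check X=\check X^*$, and
$$|\bar f(A)-P_jf|\le\zeta_H\tag{A.2}$$
for all $j,N,H$, all $f\in\mathcal W_{N,H}$ and all windows $A$ in segment $j$.

**Step 3: number and sizes.** Work on $\mathcal E$, and let $A,A'$ lie in segments with laws $P,P'$. Choose $Q,Q'\in\mathcal D_H$ within $r_H$ of $P,P'$. Their test function satisfies $Pf-P'f\ge W_N(P,P')-4r_H$. With (A.2) and Lemma 1, this gives
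$$\bar d(P,P')-C_1/N-5\epsilon_n\le S_N(A,A')<\bar d(P,P').\tag{A.3}$$

Thus $T(k)<0$ if $k$ is at distance at least $G$ from every change point, whereas $T(\theta_j)>0$. By the spacing condition, $\widehat q=q$ and $k_j\in(\theta_j-G,\theta_j]$.

It follows that $s_j$ is one of the two multiples of $G$ in $(\theta_j-2G,\theta_j]$. Hence $A_j$ and $A'_j$ lie in segments $j-1$ and $j$, respectively. Now (A.3) gives (ii).

Write $d=d^{(j)}$. By (A.3), $N=\lceil4C_1/d\rceil$ meets the requirement in Step 2 of the procedure. By (A.2), the selected function satisfies
$$P_{j-1}f-c\ge\tfrac12(S_N+3\zeta_H)-\zeta_H\ge\widehat d_j/4,$$
and the same bound holds for $c-P_jf$. For large $n$, the selected triple $(N,f,c)$ therefore satisfies
$$N\le\lceil4C_1/d\rceil,\qquad P_{j-1}f-c\ge d/5,\qquad c-P_jf\ge d/5.\tag{A.4}$$

**Step 4: localisation.** Fix one of the two possible values of $s_j$, and run Steps 2 and 3 of the procedure on $\check X^*$. For large $n$, these two steps use disjoint sets of pairs $(\varepsilon_t,U_t)$. The selected triple is therefore independent of the data used in the final maximisation. It suffices to treat a deterministic triple satisfying (A.4).

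Let $V_t=f(X_{t-N+1},\dots,X_t)$ and $\Sigma(k)=\sum_{s_j<t\le k}(V_t-c)$. On the event in (A.1), rounding changes each summand by at most $1/n$. A maximiser $k$ therefore satisfies $\Sigma(k)\ge\Sigma(\theta_j)-1$. On the other hand, (A.4) gives
$$\mathbb E\{\Sigma(\theta_j)-\Sigma(k)\}\ge|k-\theta_j|d/5-2N\ge|k-\theta_j|d/10+1\tag{A.5}$$
whenever $|k-\theta_j|\ge x/d^2$ and $x\ge x_0(C_1)$.

By the Lipschitz property, replacing $\varepsilon_{t-s}$ changes $V_t$ in $L^2$ by at most
$$v_s=\frac1N\sum_{r=0}^{N-1}\sum_{i=1}^p\big(\delta^{(j-1)}_{s-r,i}+\delta^{(j)}_{s-r,i}\big),$$
where terms with a negative lag are zero. Hence $\sum_sv_s\le2pC_X$.

Decompose $V_t-\mathbb EV_t$ into its martingale increments at the input times $t-s$. For fixed $s$, these increments form a martingale difference sequence in $t$, with norms at most $v_s$. By Doob's inequality, the maximum of the centred sums over subintervals of an interval of length $h$ has $L^2$-norm at most $8pC_X\sqrt h$.

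Apply this bound, (A.5) and Chebyshev's inequality on each range $2^ix/d^2\le|k-\theta_j|<2^{i+1}x/d^2$. The probability of a maximiser in that range is at most $C2^{-i}/x$. Summing over $i\ge0$ and the two values of $s_j$ proves (iii), after enlarging $C$ to cover $x<x_0$. ∎

### A.3 Proof of Theorem 2

In case (C2), take independent Bernoulli observations with probabilities $1/2$ and $1/2+G^{-(1+\eta)/2}$. Their $\bar d$-distance is the difference of the probabilities. The Kullback–Leibler divergence over $4G$ observations tends to zero, which proves the claim.

Cases (R) and (C1) share one construction.

**Step 1: construction.** The parameters are a memory $m\to\infty$, a rate $\pi\le m^{-3}$, and $\ell=\lceil3\log_2(1/\pi)\rceil+2$. In Step 4 they are chosen so that $\ell=o(m)$. In case (R), put $a=2$ and take further integers $0\le m_1\le\dots\le m_I\le m$. In case (C1), put $I=0$.

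The input $\varepsilon_t$ has the following components, independent except as specified.

- A mark $M_t$, equal to $\mathsf L$ or $\mathsf R$ with probability $\pi/2$ each, and to $0$ otherwise.
- A uniform $z_t\in\mathbb Z_a$.
- Uniform $u_{t,i,k}\in\{0,1\}^p$, for $1\le i\le I$ and $0\le k\le m_i$.
- Variables $h_{t,0},\dots,h_{t,m}\in\mathbb Z_a$, with $h_{t,0}$ uniform. Their first $\ell-1$ increments spell the *tag* $1,0,\dots,0$. The next increment is $\mathbb I\{M_t=\mathsf R\}$, and the remaining increments are independent and uniform.

Call $t$ a *marker* if $M_t\ne0$, and let $A_t=\min\{k\ge0:M_{t-k}\ne0\}$. Define
$$h_t=\begin{cases}h_{t-A_t,A_t}&A_t\le m,\\h_{t,0}&\text{otherwise},\end{cases}\qquad D_{t,i}=\begin{cases}u_{t-A_t,i,A_t}&A_t\le m_i,\\u_{t,i,0}&\text{otherwise}.\end{cases}$$
Thus a marker supplies in advance the variables used shortly after it.

The *key* $K_t$ consists of:

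- $h_{r,0}-h_{r-1,0}$ and $(u_{r,i,0})_i$, for $t-m<r<t$;
- $h_{t,k}-h_{t,k-1}$, for $\ell<k\le m$;
- all the $u_{t,i,k}$.

It is uniform on a finite set $\mathcal K$. A marker $t$ is *active* if $[t-m,t)$ contains no marker. Given the marks, the keys of active markers are i.i.d. uniform, because they use disjoint inputs.

For a table $c:\mathcal K\to\mathbb Z_a$, define the *label* $y_t=c(K_t)$ at active markers, and $y_t=z_t$ elsewhere. For the null process, put $y_t=z_t$ everywhere. The *letter* at time $t$ is
$$b_t=\begin{cases}h_t-h_{t-1}&M_t=0,\\y_t+h_t&M_t=\mathsf L,\\y_t-h_{t-1}&M_t=\mathsf R.\end{cases}$$
The observation $X_t$ will be an injective function of $(b_t,D_t)$, with distinct values at $\rho$-distance at least $\sigma_*$. It depends only on the inputs at lags $0,\dots,m+1$. Write $Q_0$ and $Q_c$ for the resulting laws.

A *run* is an interval $[s,t]$ between consecutive markers with $M_s=\mathsf L$ and $M_t=\mathsf R$. Telescoping gives
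$$b_s+\dots+b_t=y_s+y_t\qquad\text{on every run}.\tag{A.6}$$

**Step 2: indistinguishability.** Draw $c$ uniformly at random. Under the alternative, it is used only at active markers in $(n-4G,n]$. Let $\mathcal G$ be generated by the marks, the digits $D$, the letters at unmarked times, and the keys of active markers. These variables are the same under both hypotheses, and they are independent of $c$ and the $z_t$.

Given the marks, take consecutive markers $s<t$, and add a constant to all $h_{r,k}$ with $s\le r<t$. This preserves the law of the inputs, the variables generating $\mathcal G$, and the labels. It adds the constant to $b_s$ if $M_s=\mathsf L$, subtracts it from $b_t$ if $M_t=\mathsf R$, and changes no other letter.

Hence, given $\mathcal G$ and the labels, the letters at markers are uniform subject only to (A.6). The labels thus affect the conditional law of the data only through the run sums $y_s+y_t$.

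Under the null, the run sums are i.i.d. uniform given $\mathcal G$. Under the alternative, every run sum involving some $z_t$ is still uniform and independent of the others. At most $2G$ runs remain, with sums $c(K_s)+c(K_t)$.

Regard these runs as edges $\{K_s,K_t\}$ of a multigraph on $\mathcal K$. If it is a forest, the sums are i.i.d. uniform, as one sees by revealing $c$ outwards from the roots. Given the marks, all endpoints are i.i.d. uniform. The expected number of cycles of length $l\ge1$ is therefore at most $(4G/|\mathcal K|)^l$.

The total variation distance between the null and the mixed alternative consequently tends to zero if
$$G=o(|\mathcal K|).\tag{A.7}$$

**Step 3: separation.** Fix any table $c$. We show that, for large $m$,
$$\bar d(Q_0,Q_c)\ge\sigma_*\pi/32.\tag{A.8}$$

Call a time $s$ *tagged* if $b_{s+1},\dots,b_{s+\ell-1}$ spell the tag. Its apparent type is $\mathsf L$ if $b_{s+\ell}=0$, and $\mathsf R$ otherwise. Its apparent key $\widetilde K_s$ consists of
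$$(b_r,D_r)_{s-m<r<s},\qquad (b_{s+k})_{\ell<k\le m},\qquad (D_{s+k,i})_{i\le I,\ 0\le k\le m_i}.$$
A marker with no other marker within distance $2m$ is tagged, and its apparent type and key are the true ones.

Say that a *violation* starts at $s$ if:

- $s$ is tagged with apparent type $\mathsf L$;
- the next tagged time $t$ lies in $(s+2m,s+1/\pi]$ and has apparent type $\mathsf R$;
- $b_s+\dots+b_t\ne c(\widetilde K_s)+c(\widetilde K_t)$.

A violation is determined by the observations in $(s-m,t+m]$. The intervals $[s,t]$ of different violations are disjoint and longer than $2m$, so each time belongs to at most two of these windows.

In any coupling of two $N$-blocks, a violation contained in the first block is also present in the second, unless the blocks differ in its window. Take expectations, divide by $N$ and let $N\to\infty$. With $V$ the event that a violation starts at $0$, we obtain
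$$\bar d(Q_0,Q_c)\ge\tfrac12\sigma_*\{Q_0(V)-Q_c(V)\}.$$

To evaluate the right side, let $U=[-3m,1/\pi+3m]$ and exclude two events.

- Let $B_1$ be the event that $[-\ell,2\ell]$ contains a marker and $U$ contains two markers within distance $3m$. A union bound gives $\mathsf P(B_1)=O(\ell m\pi^2)=o(\pi)$.
- Let $B_2$ be the event that some unmarked $s\in[0,1/\pi]$ is tagged while $[s-\ell,s+2\ell]$ contains at most one marker. Two occurrences of the tag cannot overlap, so such a tag uses at least $\ell-2$ letters $b_r$ with $A_r>\ell$. Given the marks, these letters are i.i.d. uniform. Thus $\mathsf P(B_2)\le(1+1/\pi)2^{-(\ell-2)}=o(\pi)$.

Let $F$ be the event that $M_0=\mathsf L$ and that the next marker $t$ has type $\mathsf R$ and lies in $(2m,1/\pi]$. Then $\mathsf P(F)\sim\pi(1-e^{-1})/4$.

Outside $B_1\cup B_2$, either of $V$ and $F$ forces a marker in $[-\ell,2\ell]$. The markers in $U$ are then more than $3m$ apart. So the tagged times in $[0,1/\pi]$ are exactly the markers, and all of them are active and correctly displayed. Outside $B_1\cup B_2$, therefore,
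$$V=F\cap\{y_0+y_t\ne c(K_0)+c(K_t)\}.$$
It follows that $Q_c(V)=o(\pi)$ and $Q_0(V)\ge\mathsf P(F)/2-o(\pi)$, uniformly in $c$. Since $(1-e^{-1})/8>1/16$, this proves (A.8).

**Step 4: choice of parameters.**

*Case (R).* Put $I=\lceil(1+\eta/2)\psi(G)/\log2\rceil$, $L=I\log2$, and
$$m=\lfloor(L/C_F)^{1/\gamma}\rfloor-1,\qquad m_i=\min\{m,\lfloor(i\log2/C_F)^{1/\gamma}\rfloor\},\qquad\pi=m^{-3}.$$
Then $\ell=O(\log m)$. With $\sigma=\min(1,C_X)/(2m+4)$, define
$$X_t=\sigma\Big\{\sum_{i=1}^I2^{-i}D_{t,i}+2^{-I-1}(b_t,0,\dots,0)\Big\}.$$
We may take $\sigma_*=\sigma2^{-I-1}$.

An input at lag $k\le m+1$ can affect only $b_t$ and the digits with $m_i\ge k$. Their weights are distinct powers of two, each at most $e_k$. So $X_t$ moves by at most $2\sigma e_k$ in each coordinate. Summing over at most $m+2$ lags gives (1), the bound on the mean being immediate.

By (A.8),
$$\log\{1/\bar d(Q_0,Q_c)\}\le L+O(\log m)\le(1+\eta)\psi(G).$$
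Moreover,
$$\log|\mathcal K|\ge p\log2\,\Big\{(m-1)I+\sum_im_i\Big\}\sim pmL\Big(1+\frac{\gamma}{1+\gamma}\Big)\sim(1+\eta/2)^{1+1/\gamma}\log G,$$
which gives (A.7).

*Case (C1).* Put $X_t=b_t$, so that $\sigma_*=1$, and take
$$m=\Big\lceil\frac{(1+\eta/2)\log G}{2\log a}\Big\rceil,\qquad\pi=m^{-4}e_{m+1}^2.$$
Then $\ell=O(m^\gamma)=o(m)$, because $\gamma<1$.

Replacing an input at lag $k\ge2$ affects $X_t$ only if $[t-m-1,t]$ contains a marker before or after the replacement. Hence, for large $m$,
$$\sum_{k\ge2}\delta_{k,1}\le am\sqrt{(m+3)\pi}\le e_{m+1}.$$
The lags $0$ and $1$ each contribute at most $a-1$, and lags above $m+1$ contribute nothing. So (1) holds when $C_X\ge2ae^{C_F}$.

Finally,
$$\log(1/\pi)\sim(1+\eta/2)^\gamma\psi(G),\qquad \log|\mathcal K|=(2m-1-\ell)\log a\sim(1+\eta/2)\log G.$$
Thus (A.8) gives the required size, and (A.7) holds. ∎

### A.4 Proof of Theorem 3

Let $N=\lceil1/\epsilon\rceil$ and $J=\lceil\log L\rceil$. In each case we approximate $X_1,\dots,X_N$ by a fixed function of a finite-valued array, with expected $\rho_N$-error $O(J\epsilon)$. We then cover the possible laws of the array by sets of total variation diameter at most $\epsilon$.

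By Lemma 1, this covers the class by sets of $\bar d$-diameter $O(J\epsilon)$. Applying the result with $\epsilon/L$ in place of $\epsilon$ gives the theorem, since this changes $L$ by a factor $1+o(1)$. All estimates below are locally uniform in $\lambda$.

**Case (R).** Put $b=\lceil(L/C_F)^{1/\gamma}/J\rceil$ and $m=Jb$. Then $e_m\le\epsilon$ and $m\sim(L/C_F)^{1/\gamma}$.

First clip each coordinate to $[-1/\epsilon,1/\epsilon]$. This costs $O(\epsilon^2)$ in expected $\rho$-distance. It does not increase the $\delta_{s,i}$ or the $L^2$-norms.

For a clipped coordinate $X_{ti}$, let $Y_0=0$ and
$$Y_l=\mathbb E(X_{ti}\mid\varepsilon_{t-lb+1},\dots,\varepsilon_t),\qquad r_l=e_{lb}/e_{(l-1)b}\qquad(1\le l\le J).$$
Let $Q_l$ round towards zero onto the grid $\{0\}\cup\{\pm\epsilon(1+r_l)^k:k\ge0\}$. Then $|y-Q_l(y)|\le\min(|y|,r_l|y|+\epsilon)$. Starting from $E_0=0$, define digits and residuals by
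$$Z_{t,i,l}=Q_l(E_{l-1}+Y_l-Y_{l-1}),\qquad E_l=Y_l-\sum_{l'\le l}Z_{t,i,l'}.$$

By (2),
$$\|E_l\|_2\le r_l\big(\|E_{l-1}\|_2+2C_Xe_{(l-1)b}\big)+\epsilon,$$
so $\|E_l\|_2\le l(2C_Xe_{lb}+\epsilon)$ by induction. The sum of the digits therefore approximates $X_{ti}$ to within $O(J\epsilon)$ in $L^2$.

The arguments of $Q_l$ are bounded by $2J/\epsilon$. Hence $Z_{t,i,l}$ lies in a set that does not depend on the process and has at most $10L/r_l$ elements.

Group the inputs into consecutive groups of $b$. A digit of level $l$ depends on $l+1$ consecutive groups, ending with its own. An interval of $w=J+1$ groups therefore meets the input intervals of at most $pb(J+1+l)$ digits of level $l$. The constant $K$ of Lemma B.1 satisfies
$$\begin{aligned}\log K&\le pb\sum_{l=1}^J(J+1+l)\big[C_Fb^\gamma\{l^\gamma-(l-1)^\gamma\}+\log(10L)\big]\\&=pC_Fb^{1+\gamma}\Big\{(2J+1)J^\gamma-\sum_{l<J}l^\gamma\Big\}+O(mJ\log L)\\&=(1+o(1))\,\frac{1+2\gamma}{1+\gamma}\,pmL.\end{aligned}$$

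The number of groups and the log-cardinality of the array are both $O(NL)$. We may thus apply Lemma B.1 with $R=\lceil\epsilon^{-2}\rceil$. Since $w\log R=O(L\log L)=o(mL)$, the stated bound follows.

**Categorical cases.** Round $\mathbb E(X_t\mid\varepsilon_{t-m+1},\dots,\varepsilon_t)$ to the nearest category. By (2) and Chebyshev's inequality, the result differs from $X_t$ with probability at most $4C_X^2e_m^2$. This is $O(\epsilon)$ if $m\ge m_0=\{L/(2C_F)\}^{1/\gamma}$.

In case (C1), take $b=\lceil m_0/J\rceil$ and $m=Jb\sim m_0$. Group the inputs as above. Lemma B.1 applies with $w=J+1$, $K\le a^{(2J+1)b}$ and the same $R$. It gives
$$\log\log\mathcal N\le(2+o(1))m_0\log a+O(L\log L).$$
The last term is $o(m_0)$ because $\gamma<1$.

In cases (C2) and (C3), take $m=\lceil m_0\rceil=O(L)$, and group both inputs and outputs into groups of $m$. Each output group is the same function of two consecutive input groups. Apply Lemma B.2 with $B=a^m$ and $k=\lceil\sqrt{L/m}\rceil$. This gives
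$$\log\log\mathcal N=O(km+L/k+\log L)=O(\sqrt{mL})=O\big(L^{(1+\gamma)/(2\gamma)}\big).\qquad∎$$

## Appendix B: Supporting lemmas

### B.1 For cases (R) and (C1)

Fix integers $T,w\ge1$. For each $v$ in a finite index set, fix a finite set $\mathcal A_v$ and a nonempty interval $I_v\subset\{1,\dots,T\}$ with at most $w$ points.

A *local model* consists of independent inputs $\xi_1,\dots,\xi_T$, in arbitrary measurable spaces, and outputs $Z_v=F_v(\xi_t,\,t\in I_v)\in\mathcal A_v$. Put
$$\mathcal Z=\prod_v\mathcal A_v,\qquad K=\max_{I}\prod_{v:\,I_v\cap I\ne\emptyset}|\mathcal A_v|,$$
where the maximum is over intervals $I$ with at most $w$ points.

**Lemma B.1.** There is an absolute constant $R_0$ such that, for every integer $R\ge\max(T,\log|\mathcal Z|,R_0)$, the output laws of all local models can be covered by at most $\exp(KR^{23w})$ sets of total variation diameter at most $1/R$.

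The proof replaces each input by a random list of samples, as in Wyner (1975). It uses the principle that the position of a suitable sample in such a list is governed by a likelihood ratio (Harsha et al., 2010). The additional point is that these ratios telescope along the inputs. It therefore suffices to record $F_v$ on tuples whose *product* of indices is small, which yields the first power of $K$.

*Proof.* Put $\tau=R^{-4}$, $\mu=R^{13}$ and $S=\mu K/\tau^2$. Since $K\le|\mathcal Z|$, both $\log S$ and $\log(K/\tau^3)$ are at most $2R$.

**Step 1: trimming.** Fix a model with output law $P$. For $x\in\mathcal Z$ and $0\le t\le T$, define
$$\begin{aligned}A_t(x)&=\mathsf P(Z_v=x_v\text{ for all }v\text{ with }\max I_v\le t),\\B_t(x)&=\mathsf P(Z_v=x_v\text{ for all }v\text{ with }\max I_v>t),\\C_t(x)&=\mathsf P(Z_v=x_v\text{ for all }v\text{ with }\min I_v>t).\end{aligned}$$
The first two involve complementary sets of coordinates, so $\sum_xA_t(x)B_t(x)=1$.

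For $s<t\le s+w$, the coordinates entering $B_s$ but not $C_t$ are those whose intervals meet $(s,t]$. Hence $\mathbb E\{C_t(Z)/B_s(Z)\}\le K$. Call $x$ *typical* if $P(x)>0$ and
$$C_t(x)\le KB_s(x)/\tau\qquad\text{for all }0\le s<t\le\min(T,s+w).\tag{B.1}$$
By Markov's inequality, the other values of $x$ have total probability at most $T^2\tau$.

Let $\beta_t=\mathsf P(Z=x\mid\xi_1,\dots,\xi_t)$, defined everywhere by integrating out the later inputs. Then $\beta_t\le C_t(x)$ and $\mathsf P(\beta_t>0)\le A_t(x)$.

Define trimmed versions backwards, starting from $\alpha_T=\beta_T$. Let $\alpha_t$ be the integral of $\alpha_{t+1}$ over $\xi_{t+1}$ if this integral is at least $\tau B_t(x)$, and zero otherwise. Then $\alpha_t\le\beta_t$ and
$$\mathbb E\alpha_{t+1}-\mathbb E\alpha_t\le\tau A_t(x)B_t(x).$$
Summing over $t$ and $x$ gives
$$\sum_x\{P(x)-\alpha_0(x)\}\le T\tau.\tag{B.2}$$

**Step 2: sampling.** Independently for each $t$, draw $S$ independent copies $\xi_t^{(1)},\dots,\xi_t^{(S)}$ of $\xi_t$. A *node* $u=(j_1,\dots,j_t)\in\{1,\dots,S\}^t$ stands for the inputs $(\xi_1^{(j_1)},\dots,\xi_t^{(j_t)})$.

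For a node $u$ of length $t-1$ and $\varphi\in\{\alpha_t,\beta_t\}$, put
$$p_\varphi(y)=\mathsf P_{\xi_t}\{\varphi(u,\xi_t)>y\},\qquad\widehat p_{\varphi,k}(y)=\frac1k\#\{j\le k:\varphi(u,\xi_t^{(j)})>y\}.$$
We claim that some realisation of the samples satisfies
$$|\widehat p_{\varphi,k}(y)-p_\varphi(y)|\le\tau p_\varphi(y)+R^7/k\tag{B.3}$$
for all $x,t,u,\varphi$, all $k\le S$ and all $y\ge0$.

To see this, condition on the samples before time $t$. By the quantile transformation, $\widehat p_{\varphi,k}(\cdot)$ has the law of the empirical distribution function of $k$ uniform variables, evaluated at $p_\varphi(\cdot)$. By monotonicity, it suffices to control that function at $0,1/k,\dots,1$, with $R^7-2$ in place of $R^7$.

Bernstein's inequality bounds each failure probability by
$$2\exp\{-\tau(R^7-2)/3\}\le2\exp(-R^3/4).$$
There are at most $2|\mathcal Z|TS^T(S+1)\le\exp(4R^2)$ conditions. This proves the claim. Fix one such realisation for each model.

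**Step 3: the record.** Put $K'=\mu^wK/\tau^2$. The *record* of the model lists, for every $v$, the values
$$F_v(\xi_t^{(j_t)},\,t\in I_v)\qquad\text{for all tuples with }j_t\le S\text{ and }\prod_{t\in I_v}j_t\le K'.$$
Summing over all indices but one shows that each $v$ has at most $K'(1+\log S)^{w-1}$ such tuples. The logarithm of the number of possible records is therefore at most
$$RK'(3R)^{w-1}\le KR^{23w}.$$
It remains to show that two models with the same record have laws within $1/R$ in total variation.

**Step 4: comparison.** Use primes for the second model, whose functions are evaluated at its own samples. Fix $x$ typical for the first model, with $\alpha_0(x)>0$.

Call a node $(j_1,\dots,j_t)$ *admissible* if, along its prefixes,
$$j_r\alpha_{r-1}\le\mu\alpha_r\qquad(1\le r\le t).$$
All these $\alpha_r$ are then positive. We prove by backward induction that
$$\beta'_t\ge(1-4\tau)^{T-t}\alpha_t\qquad\text{at every admissible node of length }t.\tag{B.4}$$

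For $t=T$, positivity of $\alpha_T$ means that the first model outputs $x$. If $I_v=(s,r]$, telescoping and (B.1) give
$$\prod_{i\in I_v}j_i\le\mu^w\frac{\alpha_r}{\alpha_s}\le\mu^w\frac{C_r(x)}{\tau B_s(x)}\le K'.$$
Every output at this node is thus in the common record. So the second model also outputs $x$, and $\beta'_T=1$.

Now suppose that (B.4) holds at length $t$, and let $u$ be admissible of length $t-1$. Write $\alpha=\alpha_{t-1}(u)$ and $c=(1-4\tau)^{T-t}$. The variable $\alpha_t(u,\xi_t)$ has mean $\alpha$. By (B.1), it is at most $C_t(x)\le K\alpha/\tau^2$.

For $y\in[\tau\alpha,K\alpha/\tau^2]$, put $k=\lfloor\mu y/\alpha\rfloor$. Then $1\le k\le S$ and $k\ge\mu y/(2\alpha)$. If $j\le k$ and $\alpha_t(u,j)>y$, the node $(u,j)$ is admissible, so $\beta'_t(u,j)>cy$. Consequently,
$$\widehat p_{\beta_t',k}(cy)\ge\widehat p_{\alpha_t,k}(y).$$
Applying (B.3) to both models yields
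$$p_{\beta'_t}(cy)\ge(1-2\tau)p_{\alpha_t}(y)-\frac{4\alpha}{R^6y}.$$

Integrate over the stated range of $y$. The integral of $p_{\alpha_t}$ over that range is at least $(1-\tau)\alpha$, so
$$\frac{\beta'_{t-1}(u)}c\ge(1-2\tau)(1-\tau)\alpha-\frac{4\alpha}{R^6}\log\frac K{\tau^3}\ge(1-4\tau)\alpha.$$
This completes the induction.

At the empty node, (B.4) gives $P'(x)\ge(1-4T\tau)\alpha_0(x)$. The same inequality is trivial if $\alpha_0(x)=0$, so it holds for every typical $x$. Together with (B.2),
$$\sum_x\{P(x)-P'(x)\}_+\le T^2\tau+T\tau+4T\tau\le6R^{-2}\le1/R.\qquad∎$$

### B.2 For cases (C2) and (C3)

A nearly parametric rate requires entropy smaller than every power of $1/\epsilon$, which Lemma B.1 does not provide. We use the operator representation of two-block factors (see de Valk, 1993), and expand it into excursions from a finite-dimensional subspace, as in the projection method of Zwanzig (1960).

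**Lemma B.2.** Let $B\ge2$ and $N,k\ge1$ be integers, and let $\epsilon\in(0,1)$. Put
$$R=3NB^5/\epsilon,\qquad r=\lceil4B^2R^{2/k}\rceil+1.$$
Consider all processes $Z_t=F(\xi_{t-1},\xi_t)\in\{1,\dots,B\}$ with i.i.d. inputs. The laws of $(Z_1,\dots,Z_N)$ can be covered by at most
$$\exp\{2B^kr^2\log(3rRB^k)\}$$
sets of total variation diameter at most $\epsilon$.

*Proof.* Work on the real $L^2$-space of the input law. By adjoining an unused uniform variable, we may assume that it is infinite-dimensional. Let $M_x$ be the integral operator with kernel $\mathbb I\{F=x\}$. For a word $x=x_1\cdots x_j$, put $M_x=M_{x_1}\cdots M_{x_j}$. The probability of this word is $\langle1,M_x1\rangle$.

For $j\ge2$, the kernel of $M_x$ is the conditional probability of the word given $(\xi_0,\xi_j)$. It is at most the unconditional probability of $x_2\cdots x_{j-1}$. Hence
$$\sum_{|x|=j}\|M_x\|\le B^2\qquad(j\ge0),\tag{B.5}$$
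the cases $j=0,1$ being immediate.

The positive operator $\sum_{x=1}^BM_x^*M_x$ has trace one. Let $\Pi$ be the orthogonal projection onto an $r$-dimensional space containing the constant $1$ and the leading $r-1$ eigenvectors. Every letter $x$ then satisfies
$$\|M_x\Pi^\perp\|\le(r-1)^{-1/2}\le(2B)^{-1}R^{-1/k}.$$

For a nonempty word, define
$$U_x=\Pi M_x\Pi,\qquad E_x=\Pi M_{x_1}\Pi^\perp M_{x_2}\Pi^\perp\cdots\Pi^\perp M_{x_j}\Pi.$$
View these as $r\times r$ matrices in an orthonormal basis beginning with $1$. For the empty word, put $U_\emptyset=I$ and $E_\emptyset=0$. The entries of $E_x$ lie in $[-1,1]$, and
$$\sum_{|x|>k}\|E_x\|\le B\sum_{i\ge k}(R^{-1/k}/2)^i\le B/R.\tag{B.6}$$

Partition $[-1,1]$ into at most $3rRB^k$ cells of length at most $(rRB^k)^{-1}$. Classify the models by the cells containing the entries of $E_x$ for $1\le|x|\le k$. There are at most $2B^k$ such words, which gives the stated number of classes. For two models in the same class, (B.6) implies
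$$\sum_x\|E_x-E'_x\|\le(2+2B)/R\le3B/R.\tag{B.7}$$

Insert $\Pi+\Pi^\perp$ between successive letters of $U_x$. This shows that $U_x$ is the sum of $E_{y_1}\cdots E_{y_l}$ over all factorisations $x=y_1\cdots y_l$ into nonempty words. As formal series indexed by words, $U=I+UE$ and $U'=I+E'U'$. Hence $U-U'=U(E-E')U'$, that is,
$$U_x-U'_x=\sum_{x=yzy'}U_y(E_z-E'_z)U'_{y'}.$$

For words of length $N$ and a given $z$, there are at most $N$ choices of $|y|$. Apply (B.5) to both models, and then (B.7):
$$\sum_{|x|=N}\|U_x-U'_x\|\le NB^4\cdot3B/R=\epsilon.$$
The probability of $x$ is the top left entry of $U_x$, so the two laws are within $\epsilon$ in total variation. ∎
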